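# The complexity of mean-field optimal control problems for jump diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the difficulty of computing, within an error $\varepsilon$, the value of a stochastic control problem whose cost involves the mean of the state. The control is the drift and the noise is a fixed square integrable Lévy martingale. In the first part the state is one-dimensional and the noise satisfies a nondegeneracy condition, which holds whenever it has a Brownian part. The running cost is smooth, convex in the control, and depends on the law only through $\mathbb E[x_t]$. We prove that any linear program whose constraints do not depend on the cost, and whose objective is linear in it, needs $\exp(\varepsilon^{-c})$ inequalities. This applies to Markov chain approximations of that kind on any enlarged state space. The problem is also NP-hard, and it has no polynomial verification procedure unless NP = coNP. In the second part, for Lipschitz costs convex in the control and computable noise, we give an algorithm with running time $2^{O(1/\varepsilon)}$ in each fixed dimension. It is polynomial when the mean enters only the final cost. Under the exponential time hypothesis, and allowing degenerate noise, the exponent of $1/\varepsilon$ cannot be lowered uniformly in the dimension. Finally, in a degenerate three-dimensional model with quadratic control cost, a running variance makes the problem NP-hard, while a terminal variance does not.

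*MSC:* 93E20; 49N80; 60H10; 68Q17

*Keywords:* Mean-field control; Jump diffusions; Dynamic programming; Verification theorems; Computational complexity

## 1. Introduction

Consider a controlled stochastic differential equation with jumps,

$$dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dB_t+\int_Z\gamma(t,x_{t-},u_t,z)\,\widetilde N(dt,dz),\tag{1.1}$$

and the cost

$$J(u)=\mathbb E\Big[\int_0^T f\big(t,x_t,\mathbb E[\varphi(x_t)],u_t\big)\,dt+g\big(x_T,\mathbb E[\eta(x_T)]\big)\Big].\tag{1.2}$$

This is the model of Chighoub and Mezerdi [5]. The two inner expectations invalidate Bellman's principle in the variable $x$. For this reason [5], like [1], turns to the maximum principle, which is necessary for optimality and is sufficient under convexity assumptions. Two questions remain. Can dynamic programming be restored at a reasonable price by adding variables, as it can for the mean-variance problem [23]? Without convexity, is there a condition for optimality which is necessary, sufficient and efficiently checkable?

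Without mean-field terms, Markov chain approximations [11] compute the value, and in fixed dimension the work required by dynamic programming is polynomial in $1/\varepsilon$; see [6] for discrete time. With mean-field terms, Bellman's principle holds on the infinite-dimensional space of laws [4,12,19]. It reduces to finite dimension for special coefficients [2]. Gradient and conditional gradient methods are studied in [13,18], and particle approximations in [20].

The closest negative results concern other models. Papadimitriou and Tsitsiklis [17] proved the intractability of decentralized control problems. Mannor and Tsitsiklis [15] proved NP-hardness of mean-variance optimization for finite Markov decision processes. Yardim, Goldman and He [22] proved PPAD-completeness for equilibria of finite mean field games. In [15,22] the transition structure is part of the input. We know of no earlier lower bound for mean-field control with fixed dynamics in fixed dimension.

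Our first result, Theorem 3.1, answers both questions negatively, in the senses of Definition 2.2. It does so already for $dx_t=u_tdt+dL_t$ on the real line, with nondegenerate noise, a smooth running cost and $\varphi(x)=x$. The answer to the first question uses no complexity assumption. The answer to the second assumes NP $\ne$ coNP.

We then determine how large the price is, for additive dynamics and Lipschitz costs. Enumerating the paths of the mean takes time $2^{O(1/\varepsilon)}$ (Theorem 3.4). Under the exponential time hypothesis, for every $\theta<1$ there is a dimension, and a degenerate model in that dimension, for which time $\exp(\varepsilon^{-\theta})$ is not enough (Theorem 3.5). In the proof, the mean broadcasts an error-correcting codeword and each trajectory checks one clause against it. The nested check is adapted from the sum-check protocol for tensor codes [14,16]; see [8] for a related use in streaming.

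Section 2 fixes the model and the notions of complexity. Section 3 contains the lower and upper bounds. Section 4 treats mean-variance costs.

## 2. Assumptions and problem formulation

We use a special case of (1.1)–(1.2), so our lower bounds also apply to the general model. Let $T=1$ and

$$x_t=x_0+\int_0^tu_r\,dr+L_t,\qquad L_t=\sigma B_t+\int_0^t\!\!\int_{\mathbb R^n}z\,\widetilde N(dr,dz).\tag{2.1}$$

Here $\sigma$ is a constant matrix and the Lévy measure $\nu$ satisfies $\int|z|^2\nu(dz)<\infty$. The initial state is square integrable and independent of $(B,N)$, with $\mathbb E[x_0^1]=0$. The filtration is generated by $x_0$, $B$, $N$ and an independent uniform variable known at time $0$. The controls constructed for the lower bounds do not use this last variable, so those bounds also hold without it.

**Definition 2.1.** Let $A=[-1,1]^d\times\{0\}^{n-d}$, where $1\le d\le n$. An admissible control is an $A$-valued progressively measurable process.

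Put $m_t=\mathbb E[x_t^1]$. This path is 1-Lipschitz and starts from $0$. The cost and the value are

$$J(u)=\mathbb E\Big[\int_0^1f(t,x_t,m_t,u_t)\,dt+g(x_1,m_1)\Big],\qquad V=\inf_uJ(u).\tag{2.2}$$

The dynamics is fixed and only the cost varies. We write $y$ for the argument occupied by the mean. We consider two classes of costs, in both of which $f$ is convex in $u$.

- $\mathrm{Lip}$: the functions $f$ and $g$ are bounded by 1 and are 1-Lipschitz for the maximum norm.
- $\mathcal C^k$, for $k\ge1$: $g=0$, $f$ is smooth, and the sup norms of its derivatives of order at most $k$ have sum at most 1.

**Definition 2.2.** Fix a class of costs.

(a) An *algorithm* receives $\varepsilon$ and returns $V$ within $\varepsilon$. It is a Turing machine which may ask for the value of $f$ or $g$ at any rational point, to any number of digits.

(b) A *verification procedure* is a nondeterministic machine with the same access to the cost, which receives $\varepsilon$ and a rational $\lambda$. It has an accepting run if $V\ge\lambda+\varepsilon$, and none if $V\le\lambda$.

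In (a) and (b), *polynomial* means polynomial time in $1/\varepsilon$ and in the length of $\lambda$.

(c) A *linear scheme* of size $S$ and accuracy $\varepsilon$ consists of a polytope $P$, defined by $S$ inequalities and any number of equations, and a linear map $(f,g)\mapsto c_{f,g}$. It must satisfy $|V-\min_{z\in P}c_{f,g}\cdot z|\le\varepsilon$ throughout the class.

Proving that a given control is nearly optimal amounts to proving a lower bound on $V$. An accepting run in (b) plays the role of the adjoint processes, or of the subsolution of Bellman's equation, in a verification theorem.

As for (c), take a Markov decision process with $S$ triples (time, state, action). Suppose its transitions do not depend on $(f,g)$ and its one-step costs are linear in $(f,g)$. Its occupation measures form a linear scheme of size $S$. The states may record anything, for instance moments, multipliers or discretized laws.

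Each of the following assumptions is in force only where it is mentioned. For $n=1$ put

$$\Theta(\omega)=\frac{\sigma^2\omega^2}2+2\int\sin^2\Big(\frac{\omega z}2\Big)\nu(dz),\qquad\text{so that}\quad|\mathbb E e^{\mathrm i\omega L_t}|=e^{-t\Theta(\omega)}.$$

**(H1)** For some rational $\alpha\in(0,2]$, the ratio $\Theta(\omega)/\omega^\alpha$ has a finite positive limit as $\omega\to\infty$.

**(H2)** For rational $h,\delta\in(0,1]$, the laws of $x_0$ and $L_h$ can be approximated within $\delta$, in the Wasserstein distance $W_1$, by finitely supported rational laws. This takes time polynomial in $1/\delta$ and in the denominator of $h$.

By dominated convergence, (H1) holds with $\alpha=2$ whenever $\sigma\ne0$, whatever $\nu$ is. It also holds if $\sigma=0$ and $\nu$ has a density equivalent to $c|z|^{-1-\alpha}$ near $0$, with $\alpha<2$ rational.

We use three known results. Let $\mathrm{mc}(G)$ be the size of a maximum cut in a graph $G$. The exponential time hypothesis (ETH) asserts that 3-SAT needs time exponential in the number of variables.

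**(F1)** [9] There is a rational $\rho>1$ such that, given $G$ and a positive integer $w$, it is NP-hard to distinguish $\mathrm{mc}(G)\ge\rho w$ from $\mathrm{mc}(G)\le w$.

**(F2)** [3] There is $c>0$ such that, for large $l$, the matrix $\big(1+(1-a\cdot b)^2\big)_{a,b\in\{0,1\}^l}$ is not a sum of fewer than $2^{cl}$ nonnegative matrices of rank one.

**(F3)** [7,10] Under ETH there is $\gamma_0>0$ with the following property. For no $\theta<1$ can one distinguish, in time $\exp(q^\theta)$, satisfiable 3-CNF formulas with $q$ clauses from those in which every assignment violates at least $\gamma_0q$ clauses.

The constants $c,C$ may depend on the dynamics and on $k$, but not on $\varepsilon$ or on the instance being encoded.

## 3. Lower and upper bounds

### 3.1. Intractability in dimension one

**Theorem 3.1** (Lower bounds on the real line). *Let $n=1$, $x_0=0$ and $k\ge1$, and assume (H1). The following hold for the class $\mathcal C^k$.*

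*(i) There is $c>0$ such that, for all small $\varepsilon$, every linear scheme of accuracy $\varepsilon$ has size at least $\exp(\varepsilon^{-c})$.*

*(ii) There is no polynomial algorithm unless* P = NP.

*(iii) There is no polynomial verification procedure unless* NP = coNP.

The proof rests on an embedding of quadratic optimization over the discrete cube. Let $\chi(r)=\exp(-1/(r(1-r)))$ on $(0,1)$, and $\chi=0$ elsewhere. This bump is smooth and unimodal, with $|\chi'|\le\frac12$. Put $c_1=\int\chi$ and $c_2=\int\chi^2$. For a large integer $q$, set

$$K=q^{\lceil28/\alpha\rceil},\qquad\tau=K^{-8},\qquad\Lambda=K^{80},\qquad\kappa=\frac{c_2^2\,\tau^2}{8\,\Theta(K)}.$$

Then $K\ge K^{\alpha/2}\ge q^{14}$ and $\kappa\ge cK^{-18}$. For $1\le i,j\le q$, define

$$\chi_i(t)=\chi\Big(\frac{t-1/2}{\tau}-i+1\Big),\qquad\mu(t)=\tau\sum_i\chi_i(t),\qquad\omega_j=K+jq.$$

Fix a smooth cutoff $\vartheta$, computable in polynomial time and equal to 1 on $[-1,1]$. For a matrix $M\in[-2,2]^{q\times q}$, let

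$$\psi(t,x)=\frac1\tau\sum_{i,j}M_{ji}\,\chi_i(t)\,\frac{\sin(\omega_jx)}{\omega_j},$$

$$F_M(t,x,y)=\vartheta(y)\Big[\Lambda\big(y^2-\mu(t)^2\big)^2+y\,\psi(t,x-y)\Big]-\tfrac12\dot\mu(t)^2.$$

The first term forces the mean to trace $q$ bumps whose signs are free. The second lets these signs act on $q$ Fourier modes of the law. The controller anticipates this action, and its gain is a quadratic form in the signs.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, let $V_M$ be the value for $f=\frac12u^2+F_M$ and $g=0$. For large $q$,*

$$\Big|V_M+\kappa\max_{s\in\{-1,1\}^q}|Ms|^2\Big|\le C\kappa q^{-9},\tag{3.1}$$

*where $|\cdot|$ is the Euclidean norm.*

**Proof.** Call an error *negligible* if it is $O(q^{-9}K^{-18})$. Such an error is $O(\kappa q^{-9})$. For $s\in\{-1,1\}^q$, put $m^s=\tau\sum_is_i\chi_i$.

*Step 1: the mean is close to some $m^s$.* Given a control $u$, let $v_t=u_t-\mathbb Eu_t$ and $U_t=\int_0^tv_r\,dr$. Then $x_t-m_t=L_t+U_t$, and $J(u)=J_1(m)+J_2(m,v)$, where

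$$J_1(m)=\int_0^1\Big[\tfrac12\dot m^2-\tfrac12\dot\mu^2+\Lambda(m^2-\mu^2)^2\Big]dt,$$

$$J_2(m,v)=\tfrac12\|v\|^2+\mathbb E\int_0^1m_t\,\psi(t,L_t+U_t)\,dt.$$

Here $\|\cdot\|$ is the norm of $L^2(dt\otimes\mathbb P)$.

Let $\Delta=\max_t\big||m_t|-\mu(t)\big|\le1$. The function $|m|-\mu$ is 2-Lipschitz, so

$$\int(m^2-\mu^2)^2\ge\int(|m|-\mu)^4\ge\Delta^5/64.$$

Since $\dot m^2=(|m|')^2$ almost everywhere and $\int|\ddot\mu|\le Cq$, we also have

$$\tfrac12\int(\dot m^2-\dot\mu^2)\ge\int\dot\mu\,(|m|-\mu)'=-\int\ddot\mu\,(|m|-\mu)\ge-Cq\Delta.$$

Within the $i$th bump, the set $\{\mu>\Delta\}$ is an interval on which $m$ does not vanish. Let $s_i$ be the sign of $m$ there, chosen arbitrarily if the interval is empty. Then $\max_t|m_t-m_t^s|\le3\Delta$. As $\int\sup_x|\psi|\,dt\le1$, it follows that

$$J(u)\ge J_2(m^s,v)+\Lambda\Delta^5/64-Cq\Delta\ge J_2(m^s,v)-Cq^{5/4}\Lambda^{-1/4}.\tag{3.2}$$

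The last term is negligible. Conversely, let $v$ be centered and progressively measurable with $|v|\le\frac12$. Then $u=\dot m^s+v$ is admissible, and

$$J(u)=J_2(m^s,v).\tag{3.3}$$

*Step 2: minimization in $v$.* Fix $s$ and put

$$\phi(t,x)=m_t^s\,\psi(t,x)=\sum_{i,j}s_iM_{ji}\,\chi_i(t)^2\,\frac{\sin(\omega_jx)}{\omega_j}.$$

This function vanishes unless $\frac12\le t\le\frac12+q\tau$, and

$$\int\sup_x|\phi_x|\,dt\le C\tau q^2,\qquad\int\sup_x|\phi_{xx}|\,dt\le C\tau q^2K.\tag{3.4}$$

By (H1), $\mathbb E\int\phi(t,L_t)\,dt=O(e^{-cq^\alpha})$. Define

$$Z_r=\mathbb E\Big[\int_r^1\phi_x(t,L_t)\,dt\,\Big|\,\mathcal F_r\Big],\qquad\bar Z_r=Z_r-\mathbb EZ_r,$$

so that $|\bar Z|\le C\tau q^2$. We apply Taylor's formula in $U_t$, using $U_t^2\le\int_0^1v^2$ and $\mathbb Ev_r=0$. This gives

$$J_2(m^s,v)=\tfrac12\|v\|^2+\langle v,\bar Z\rangle+O(\tau q^2K)\|v\|^2+O(e^{-cq^\alpha}).$$

Hence $J_2(m^s,v)\ge-\frac12\|\bar Z\|^2$ up to an error $O(\tau^3q^6K)$, which is negligible. Equality holds to the same precision for $v=-\bar Z$, and this $v$ is allowed in (3.3). Together with (3.2), this shows that $V_M=-\frac12\max_s\|\bar Z\|^2$ up to a negligible error.

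*Step 3: computation of $\|\bar Z\|^2$.* The times $r\ge\frac12$ contribute $O(q^5\tau^3)$, which is negligible. For $r\le\frac12$, replace $L_t$ by $L_{1/2}$ in the definition of $Z_r$. By (3.4),

$$Z_r=c_2\tau\sum_j(Ms)_j\,\zeta_j(r)+R_r,\qquad\zeta_j(r)=\mathbb E[\cos(\omega_jL_{1/2})\mid\mathcal F_r],$$

where $(\mathbb ER_r^2)^{1/2}\le C\tau q^2K(q\tau)^{1/2}$. Dropping $R_r$ changes the variance by $O(q^{9/2}K^{-19})$, which is negligible.

Write $\zeta_j=\operatorname{Re}\eta_j$, with $\eta_j(r)=\mathbb E[e^{\mathrm i\omega_jL_{1/2}}\mid\mathcal F_r]$. By independence of the increments, $\mathbb E[\eta_j\bar\eta_l]$ and $\mathbb E[\eta_j\eta_l]$ have moduli

$$\exp\Big(-r\,\Theta(\omega_j\mp\omega_l)-\big(\tfrac12-r\big)\big(\Theta(\omega_j)+\Theta(\omega_l)\big)\Big).$$

Except in $\mathbb E|\eta_j|^2$, all the frequencies here have modulus at least $q$. Those terms are therefore $O(e^{-cq^\alpha})$, and so is $\mathbb E\eta_j$. Thus

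$$\int_0^{1/2}\operatorname{Cov}(\zeta_j,\zeta_l)\,dr=\frac{\mathbf 1_{j=l}}{4\Theta(\omega_j)}+O(e^{-cq^\alpha}).$$

The formula for $\Theta$ shows that $\sqrt\Theta$ is Lipschitz. Hence

$$\Theta(\omega_j)/\Theta(K)=1+O(q^2K^{-\alpha/2})=1+O(q^{-12}).$$

Since $|Ms|^2\le4q^3$, we obtain $\frac12\|\bar Z\|^2=\kappa\big(|Ms|^2+O(q^{-9})\big)$. This proves (3.1). □

**Proof of Theorem 3.1.** The derivatives of $F_M$ up to order $k$ are bounded by a power of $q$. So there is an integer $c_k$ such that, with $\Gamma=q^{c_k}$,

$$f_M=\Gamma^{-1}\big(\tfrac12u^2+F_M\big)\in\mathcal C^k$$

for large $q$. This cost is affine in $M$ and its value is $V_M/\Gamma$. For integer $M$ it can be evaluated in polynomial time.

*Proof of (ii) and (iii).* Let $M$ be the signed incidence matrix of a graph $G$, with one row per edge, padded with zeros to a large square matrix. Then $\max_s|Ms|^2=4\,\mathrm{mc}(G)$. By (H1), $\kappa\sim\kappa_0K^{-16-\alpha}$ for a constant $\kappa_0>0$. Fix once a rational number sufficiently close to $\kappa_0$.

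By (3.1), from an instance $(G,w)$ of (F1) we can then compute $\lambda$ and $\varepsilon\ge q^{-C}$ such that

$$\mathrm{mc}(G)\ge\rho w\ \Rightarrow\ V_M/\Gamma\le\lambda,\qquad\mathrm{mc}(G)\le w\ \Rightarrow\ V_M/\Gamma\ge\lambda+3\varepsilon.$$

A polynomial algorithm would distinguish the two cases. A polynomial verification procedure would give short certificates for the second case, and hence for unsatisfiability.

*Proof of (i).* Take a scheme of size $S$ and accuracy $\varepsilon\le\kappa q^{-9}/\Gamma$. For $Q\in[-1,1]^{q\times q}$, let $M=I+q^{-6}Q$ and $H(Q)=\max_ss^{\mathsf T}Qs$. Then

$$\max_s|Ms|^2=q+2q^{-6}H(Q)+O(q^{-9}).$$

The objective of the scheme is affine in $Q$. After rescaling it and using (3.1), we obtain affine maps $\beta:P\to\mathbb R$ and $Y:P\to\mathbb R^{q\times q}$ such that

$$\Big|\max_{z\in P}\big[\beta(z)+\langle Q,Y(z)\rangle\big]-H(Q)\Big|\le\delta:=Cq^{-3}\quad\text{for all such }Q.\tag{3.5}$$

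Let $\|\cdot\|_1$ be the sum of the moduli of the entries, and put

$$P'=\big\{Y':\ \|Y'-Y(z)\|_1\le\beta(z)+\delta\ \text{ for some }z\in P\big\}.$$

This set is the projection of a polytope with $S+2q^2+1$ inequalities. For each $s$, (3.5) and the minimax theorem give $z\in P$ with $\beta(z)-\|Y(z)-ss^{\mathsf T}\|_1\ge-\delta$. Hence $ss^{\mathsf T}\in P'$. Also by (3.5), $\langle Q,Y'\rangle\le H(Q)+2\delta$ on $P'$.

For $a,b\in\{0,1\}^{q-1}$, define

$$w_a=\Big(1-\tfrac12\sum_ia_i,\ \tfrac12a\Big),\qquad s_b=(1,\ 1-2b_1,\dots,1-2b_{q-1}).$$

Then $w_a\cdot s_b=1-a\cdot b$. The choice $Q=-q^{-2}w_aw_a^{\mathsf T}$ has $H(Q)\le0$. So, for large $q$, the affine function $1+\langle w_aw_a^{\mathsf T},Y'\rangle$ is nonnegative on $P'$. At $Y'=s_bs_b^{\mathsf T}$ it equals $1+(1-a\cdot b)^2$.

We conclude by the argument of Yannakakis [21]. By Farkas' lemma, each of these affine functions is a nonnegative combination of the constant 1 and the slacks of the $S+2q^2+1$ inequalities. Evaluate this identity at a lift of each $s_bs_b^{\mathsf T}$. The matrix in (F2) is then a sum of $S+2q^2+2$ nonnegative matrices of rank at most one. Thus $S\ge2^{c(q-1)}-2q^2-2$. Since $q$ can be taken of the order of a fixed power of $1/\varepsilon$, (i) follows. □

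**Remark 3.3.** The costs $f_M$ are strictly convex in $u$, but with the small modulus $\Gamma^{-1}$. Equivalently, if the control cost is kept equal to $\frac12u^2$, the derivatives of $F_M$ grow polynomially in $q$. Section 4 gives hard problems with a fixed control cost and bounded data, but with degenerate noise.

### 3.2. An algorithm

**Theorem 3.4** (Upper bound). *Fix any dynamics (2.1) satisfying (H2). The class $\mathrm{Lip}$ has an algorithm with running time $2^{O(1/\varepsilon)}$, and linear schemes of size $2^{O(1/\varepsilon)}$. On the subclass where $f$ does not depend on $y$, the time and the size are polynomial in $1/\varepsilon$.*

**Proof.** It suffices to reach accuracy $C\varepsilon$ when $1/\varepsilon$ is an integer. Let $h=\varepsilon^2$, $t_i=ih$ and $I=1/h$.

By (H2) and the second moment bounds, we can compute laws on $h^2\mathbb Z^n\cap[-h^{-2},h^{-2}]^n$ which are within $Ch^2$, in $W_1$, of the laws of $x_0$ and $L_h$. Let $X_0$ have the first law. Let the $\xi_i$ be independent with the second, and consider the chain

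$$X_{i+1}=X_i+ha_i+\xi_i,\qquad a_i\in A\cap h\mathbb Z^n.$$

It has polynomially many states. Under randomized nonanticipating policies, the laws $z_i$ of $(X_i,a_i)$, for $i<I$, and $z_I$ of $X_I$ form a polytope $\Pi$. This polytope is defined by nonnegativity and the forward equations. The means $m_i(z)=\mathbb E X_i^1$ are linear in $z$. Put

$$J_h(z)=h\sum_{i<I}\sum_{x,a}f(t_i,x,m_i(z),a)\,z_i(x,a)+\sum_xg(x,m_I(z))\,z_I(x).$$

We claim that $|V-\min_\Pi J_h|\le C\varepsilon$. Couple $X_0$ with $x_0$, and $\xi_i$ with $L_{t_{i+1}}-L_{t_i}$, optimally, using fresh uniform variables. Given a control $u$, let $a_0=0$ and let $a_i$ be a rounding of $h^{-1}\int_{t_{i-1}}^{t_i}u_t\,dt$. Then $\mathbb E|X_i-x_t|\le C\sqrt h$ whenever $|t-t_i|\le h$. Jensen's inequality in $u$ and the Lipschitz bounds give $J_h\le J(u)+C\sqrt h$.

Conversely, each $z\in\Pi$ is realized by a randomized Markov policy. Applying its action $a_i$ on $[t_i,t_{i+1})$ defines an admissible control with $J(u)\le J_h(z)+C\sqrt h$. This proves the claim.

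Now consider the $2^{1/\varepsilon}$ paths $\bar m$ which start from $0$ and have slope $1$ or $-1$ on each interval $[j\varepsilon,(j+1)\varepsilon]$. Every 1-Lipschitz path starting from $0$ is within $2\varepsilon$ of one of them: at each step, choose the slope which points towards its next value. The sequence $m_i(z)$ is within $Ch$ of such a Lipschitz path. So, for a fixed $C_0$, the polytopes

$$\Pi_{\bar m}=\{z\in\Pi:\ |m_i(z)-\bar m(t_i)|\le C_0\varepsilon\ \text{ for all }i\}$$

cover $\Pi$. On $\Pi_{\bar m}$, replace $m_i(z)$ by $\bar m(t_i)$ in $J_h$. This changes the cost by $O(\varepsilon)$ and makes it linear in $z$. We solve each of these linear programs in polynomial time and keep the least value.

For a single linear scheme, take weights $\lambda_{\bar m}\ge0$ with sum 1 and variables $z^{\bar m}\in\lambda_{\bar m}\Pi_{\bar m}$, and add the objectives.

If $f$ does not depend on $y$, only $m_I(z)$ needs to be localized, so $O(1/\varepsilon)$ polytopes suffice. □

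Fixing the terminal mean, as in the last step, is a familiar device in mean-variance problems [15,23].

### 3.3. Optimality of the exponent

**Theorem 3.5** (The exponent one is optimal over all dimensions). *Let $p\ge2$, $n=3p+2$ and $d=n-1$. Let $L=0$ and $x_0=(0,\dots,0,\xi)$, with $\xi$ uniform on $[0,1]$. Assume ETH, and let*

$$\theta<\frac{\log_2p}{7+\log_2p}.$$

*Then no algorithm for the class $\mathrm{Lip}$ has running time $O(\exp(\varepsilon^{-\theta}))$.*

This dynamics satisfies (H2), and the threshold tends to 1 as $p\to\infty$. We first construct the cost. All distances below use the maximum norm, and $[p]=\{1,\dots,p\}$.

Put $R=8p$. Fix a code $\mathsf C:\{0,1\}^p\to\{0,1\}^R$ in which distinct codewords differ in at least $R/4$ places. A greedy choice provides one, because a Hamming ball of radius $R/4$ has at most $2^{0.82R}$ points.

Take a 3-CNF formula with $q$ clauses, and let $D$ be the least integer with $p^D\ge3q$. Label the variables by $r=(r_1,\dots,r_D)\in[p]^D$. To the $c$th clause attach the *cell* $((c-1)/q,\,c/q)$.

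*Blocks.* The block of level 0 is $[0,1]$. The second half of a block of level $j<D$ is divided into $R$ equal blocks of level $j+1$. A block of level $j$ therefore has length $\tau_j=(2R)^{-j}$ and a label $(i_1,\dots,i_j)\in[R]^j$. The second half of a block of level $D$ is called a *slot*. Slots have length $h=\tau_D/2\le1/q$. For $1\le j\le D$, put $h_j=\tau_{j-1}/2=R\tau_j$.

*Words.* A word $w=(w_1,\dots,w_D)$ has digits $w_j\in\{0,1\}^p$. Its position is $\pi(w)=\sum_jh_jw_j\in\mathbb R^p$. Given a variable $r$, a slot $i$ and a bit $s$, call $w$ *$(r,i,s)$-consistent* if

$$w_{j+1}(r_{j+1})=\mathsf C(w_j)(i_j)\quad(1\le j<D),\qquad\mathsf C(w_D)(i_D)=s.\tag{3.6}$$

The *value* that $w$ gives to $r$ is $w_1(r_1)$.

*The cost.* Write $x=(x^1,X^1,X^2,X^3,x^n)$, with $X^l\in\mathbb R^p$. Let $\mathcal Z$ consist of the points $(t,x,y)$ of the following three kinds.

1. The time $t$ lies in the interior of no slot.
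2. The coordinate $x^n$ lies in no cell.
3. The time $t$ lies in a slot $i$, and $x^n$ lies in the cell of a clause with variables $r^1,r^2,r^3$. Moreover $y=hs$ for a bit $s$, and $X^l=\pi(w^l)$ for $(r^l,i,s)$-consistent words $w^l$ whose three values satisfy the clause.

Set $f=\min\{1,\operatorname{dist}((t,x,y),\mathcal Z)\}$ and $g=0$. This cost belongs to $\mathrm{Lip}$. For fixed $p$, the set $\mathcal Z$ is a union of polynomially many boxes in $q$, so $f$ can be evaluated in polynomial time.

The next lemma shows that a sequence of bits $(s_i)$, indexed by the slots, essentially determines the value of each variable. A *track* for $r$ is a 1-Lipschitz curve $X$ in $\mathbb R^p$, together with a set of *good* slots. Each good slot $i$ carries a time $t$ in that slot and an $(r,i,s_i)$-consistent word $w$, with $|X_t-\pi(w)|<h/4$. The other slots are *bad*.

**Lemma 3.6.** *Consider two tracks, possibly equal, for the same $r$ and the same sequence $(s_i)$. Let $\mathcal I$ be a block of level $j-1$, with $1\le j\le D$. Suppose that $\mathcal I$ contains a good slot of each track, and that the two corresponding words have different $j$th digits. Then at least $(R/4)^{D-j+1}$ slots in $\mathcal I$ are bad for at least one of the tracks.*

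**Proof.** We use descending induction on $j$. Consider the closed cubes of radius $h_j/4$ centered at the points $\sum_{l\le j}h_lw_l$. Since $h_{l+1}=h_l/(2R)$, distinct cubes are at distance at least $h_j/2$. At the time attached to a good slot, a track lies in the cube given by the first $j$ digits of its word.

Suppose first that one track has two good slots in $\mathcal I$ with different $j$th digits. Between them it passes from one cube to another. It therefore stays outside all the cubes during an interval of length at least $h_j/2=R\tau_j/2$. This interval lies in the second half of $\mathcal I$, so it contains at least $R/2-2\ge R/4$ blocks of level $j$. All their slots are bad, which gives at least $(R/4)R^{D-j}$ bad slots.

Otherwise each track has a single $j$th digit on its good slots in $\mathcal I$, and these digits $w_j,w_j'$ differ. There are at least $R/4$ sub-blocks, with last index $i_j$, such that $\mathsf C(w_j)(i_j)\ne\mathsf C(w_j')(i_j)$. Fix one of them.

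If $j=D$, then by (3.6) its slot cannot be good for both tracks. If $j<D$, either all its slots are bad for one track, or it contains a good slot of each. In the latter case (3.6) shows that the digits of index $j+1$ differ, and the induction hypothesis applies. In every case the sub-block contributes at least $(R/4)^{D-j}$ slots. □

**Proof of Theorem 3.5.** Suppose that an assignment $a_0:[p]^D\to\{0,1\}$ satisfies the formula. Encode it one index at a time:

$$a_j(i_1,\dots,i_j;r_{j+1},\dots,r_D)=\mathsf C\big(a_{j-1}(i_1,\dots,i_{j-1};\,\cdot\,,r_{j+1},\dots,r_D)\big)(i_j).$$

For a variable $r$, use in the block $(i_1,\dots,i_{j-1})$ the digit

$$w_j=a_{j-1}(i_1,\dots,i_{j-1};\,\cdot\,,r_{j+1},\dots,r_D).$$

In the slot $i$, the resulting word is $(r,i,a_D(i))$-consistent and has value $a_0(r)$.

The controller reads its clause from $\xi$ and lets $X^1,X^2,X^3$ follow the words of the three variables. It moves the term $h_jw_j$ to its new value during the first half of each block of level $j-1$, which lasts $h_j$. These first halves do not overlap, so unit speed suffices. During the first half of the block $i$ of level $D$, it moves $x^1$ to $ha_D(i)$. This last motion does not depend on $\xi$, so $m_t=x_t^1$. The trajectory stays in $\mathcal Z$, and $V=0$.

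Suppose now that every assignment violates at least $\gamma_0q$ clauses, and fix any control. Call the middle half of a slot its *core*. On a core, $m$ cannot come strictly within $h/4$ of both $0$ and $h$. Put $s_i=1$ if it comes strictly within $h/4$ of $h$ on the $i$th core, and $s_i=0$ otherwise.

Consider a sample path for which $\xi$ lies in the middle half of a cell. Declare a slot good if $f(t,x_t,m_t)<h/4$ at some time in its core. A point of $\mathcal Z$ within this distance must be of the third kind, with the same slot, the same clause and the bit $s_i$. The path thus provides three tracks. Each bad slot costs at least $h^2/8$.

Call the path *cheap* if it has fewer than $\frac12(R/4)^D$ bad slots. By Lemma 3.6 with $j=1$, all the tracks of cheap paths for a given variable give it the same value. These values extend to an assignment, which satisfies every clause having a cheap path. Hence at least $\gamma_0q$ clauses have no cheap path, and

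$$V\ge\frac{\gamma_0}2\cdot\frac12\Big(\frac R4\Big)^D\cdot\frac{h^2}8=\frac{\gamma_0}{128}\,(128p)^{-D}.$$

The two cases are therefore distinguished at an accuracy with $1/\varepsilon=O(q^{1+7/\log_2p})$. An algorithm as in the statement would contradict (F3). □

## 4. An application to mean-variance control

The example solved in [5] has a variance in the final cost. We show that the position of the variance decides the complexity when the rest of the cost is not convex.

Take $n=3$, $d=2$ and $L=0$. Write $x_t=(X_t,Y_t,\xi)$, where $X_0=Y_0=0$ and $\xi$ is uniform on $[0,1]$. Put $G_0(z)=(z^2-\frac14)^2-\frac12z^2$ and

$$J_\ell(u)=\mathbb E\Big[\int_0^1\Big(\tfrac12|u_t|^2+\ell(t,x_t)\Big)dt+G_0(Y_1)\Big].$$

The input is a smooth potential $\ell$ with $\|\ell\|_{C^k}\le1$, where $k\ge1$ is fixed.

**Theorem 4.1.** *There is a polynomial algorithm for the infimum of $J_\ell(u)+\operatorname{Var}[X_1]$. Unless* P = NP, *there is none for the infimum of*

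$$J_\ell(u)+\int_0^1\operatorname{Var}[X_t]\,dt.\tag{4.1}$$

**Proof.** We have $|X_t|,|Y_t|\le1$, so the costs may be cut off outside this range. After multiplication by a constant, the first problem belongs to the polynomial subclass of Theorem 3.4.

For the second, let $M$ be the padded $q\times q$ incidence matrix of a graph $G$. Let

$$\omega_j=\big(j-\tfrac12\big)\pi,\qquad e_j(t)=\sqrt2\sin(\omega_jt),\qquad\theta_j^2=\tfrac12\omega_j^2(\omega_j^2+2),$$

$$\psi(t,\xi)=\frac2t\sum_{i,j\le q}M_{ji}\,\theta_j\,e_j(t)\,\chi(q\xi-i+1).$$

The function $\psi$ is smooth, with $\|\psi\|_\infty\le Cq^4$ and $\|\psi\|_{C^k}\le Cq^{4+k}$. Take $\delta=q^{-10-k}$ and $\ell=\delta XY\psi(t,\xi)$, cut off as above. Then $\|\ell\|_{C^k}\le1$ for large $q$.

Let $s\in\{-1,1\}$ be the sign of $Y_1$, and put $\Delta=\sup_t|Y_t-st/2|$. The terms of the cost which involve only $Y$ satisfy

$$\tfrac12\int_0^1\dot Y^2dt+G_0(Y_1)=\tfrac12\int_0^1(\dot Y-Y_1)^2dt+\big(Y_1^2-\tfrac14\big)^2\ge\Delta^2/8.\tag{4.2}$$

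They vanish if $Y_t=st/2$.

Put $\Phi_t=\delta Y_t\psi(t,\xi)$. The remaining terms are

$$\mathbb E\int_0^1\big(\tfrac12\dot X^2+\Phi X\big)dt+\int_0^1\operatorname{Var}[X_t]\,dt.$$

Expand $X$ and $\Phi$ in the orthonormal basis $(e_j)$, and minimize separately over the mean and the centered part of each coefficient. Over all processes with $X_0=0$, adapted or not, the minimum is the bounded quadratic form

$$\mathcal Q(\Phi)=-\frac12\sum_{j\ge1}\Big(\frac{\mathbb E\Phi_j^2}{\omega_j^2+2}+\frac{(\mathbb E\Phi_j)^2}{\theta_j^2}\Big).$$

Let $\Phi^s_t=\delta(st/2)\psi(t,\xi)$ and $\bar s_i=(q/c_1)\,\mathbb E[s\,\chi(q\xi-i+1)]\in[-1,1]$. Then

$$\mathcal Q(\Phi^s)=-\beta-\frac{\delta^2c_1^2}{2q^2}|M\bar s|^2,\qquad\beta=\frac{\delta^2c_2}{4q}\sum_{i,j}\omega_j^2M_{ji}^2.$$

Moreover $|\mathcal Q(\Phi)-\mathcal Q(\Phi^s)|\le C\delta^2q^8(\mathbb E\Delta^2)^{1/2}$. By (4.2), the cost (4.1) is therefore at least $\mathcal Q(\Phi^s)-C\delta^4q^{16}$. By convexity, $|M\bar s|^2\le4\,\mathrm{mc}(G)$.

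Conversely, choose $s$ constant on each interval $((i-1)/q,i/q)$, according to a maximum cut. Take $Y_t=st/2$, and let $X$ be the minimizer above. It is a function of $\xi$ and satisfies $|\dot X|\le C\delta q^2\le1$, so the control is admissible. Its cost is $\mathcal Q(\Phi^s)$. The infimum of (4.1) thus equals

$$-\beta-\frac{2\delta^2c_1^2}{q^2}\big(\mathrm{mc}(G)+O(q^{-2})\big).$$

Riemann sums give $c_1$ and $c_2$ to any inverse polynomial accuracy in polynomial time. A polynomial algorithm for (4.1) would therefore compute $\mathrm{mc}(G)$. □

**Remark 4.2.** The random initial state in Theorems 3.5 and 4.1 can be produced by jumps. Start from $0$ and add an initial period of length 1, with no control and no cost. During this period let the last coordinate receive compensated jumps, uniform on $[1,2]$, at rate 1. Its law then has constant density $e^{-1}$ on an interval of length 1. Both lower bound proofs apply on that interval, with the probabilities of the cells multiplied by $e^{-1}$. This gives models of the form (1.1) with a deterministic initial state.

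## 5. Conclusion

For additive dynamics in fixed dimension, a mean in the final cost leaves the control problem polynomial. A single mean in the running cost makes it NP-hard, already on the real line with nondegenerate noise and smooth data. It also forces every linear scheme to have size $\exp(\varepsilon^{-c})$. Unless NP = coNP, the convexity assumptions in the sufficient maximum principle cannot be traded for a polynomial verification procedure covering all smooth costs.

For Lipschitz costs, and under ETH, enumerating the paths of the mean attains the best exponent valid in all dimensions. We have not determined the exact exponent in a given dimension, or under nondegenerate noise.

## References

[1] D. Andersson, B. Djehiche, A maximum principle for SDEs of mean-field type, Appl. Math. Optim. 63 (2011) 341–356.

[2] A. Balata, C. Huré, M. Laurière, H. Pham, I. Pimentel, A class of finite-dimensional numerically solvable McKean–Vlasov control problems, arXiv:1803.00445.

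[3] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), Math. Oper. Res. 40 (2015) 756–772.

[4] M. Burzoni, V. Ignazio, A.M. Reppen, H.M. Soner, Viscosity solutions for controlled McKean–Vlasov jump-diffusions, SIAM J. Control Optim. 58 (2020) 1676–1699.

[5] F. Chighoub, B. Mezerdi, A stochastic maximum principle in mean-field optimal control problems for jump diffusions, Arab J. Math. Sci. 19 (2013) 223–241.

[6] C.-S. Chow, J.N. Tsitsiklis, The complexity of dynamic programming, J. Complexity 5 (1989) 466–488.

[7] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

[8] M. Gupta, V. Guruswami, M. Singhal, Tight bounds for stream decodable error-correcting codes, preprint, 2024.

[9] J. Håstad, Some optimal inapproximability results, J. ACM 48 (2001) 798–859.

[10] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

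[11] H.J. Kushner, P. Dupuis, Numerical Methods for Stochastic Control Problems in Continuous Time, second ed., Springer, 2001.

[12] M. Laurière, O. Pironneau, Dynamic programming for mean-field type control, C. R. Math. Acad. Sci. Paris 352 (2014) 707–713.

[13] P. Lavigne, L. Pfeiffer, Generalized conditional gradient and learning in potential mean field games, arXiv:2209.12772.

[14] C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, J. ACM 39 (1992) 859–868.

[15] S. Mannor, J.N. Tsitsiklis, Algorithmic aspects of mean–variance optimization in Markov decision processes, European J. Oper. Res. 231 (2013) 645–653.

[16] O. Meir, IP = PSPACE using error-correcting codes, SIAM J. Comput. 42 (2013) 380–403.

[17] C.H. Papadimitriou, J.N. Tsitsiklis, Intractable problems in control theory, SIAM J. Control Optim. 24 (1986) 639–654.

[18] L. Pfeiffer, Numerical methods for mean-field-type optimal control problems, arXiv:1703.10001.

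[19] H. Pham, X. Wei, Bellman equation and viscosity solutions for mean-field stochastic control problem, ESAIM Control Optim. Calc. Var. 24 (2018) 437–461.

[20] A. Picarelli, M. Scaratti, J. Tam, Extended mean field control: a global numerical solution via finite-dimensional approximation, arXiv:2503.20510.

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[22] B. Yardim, A. Goldman, N. He, When is mean-field reinforcement learning tractable and relevant?, arXiv:2402.05757.

[23] X.Y. Zhou, D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, Appl. Math. Optim. 42 (2000) 19–33.
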